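# Efficient Instance-Optimal Online Regression over Mixed-Norm Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online regression against function spaces built from $\ell^p$ norms by nesting and by taking subspaces and quotients. After discretization, this covers Besov, Sobolev and bounded-variation spaces, spaces of mixed smoothness, norms on graphs and shallow neural networks. We give one deterministic polynomial-time algorithm for all of them. Up to logarithmic factors, its regret is bounded by the local Rademacher complexity of the class on the inputs that actually occurred. For the square loss it therefore matches, on every input sequence and up to such factors, the best algorithm that knows the sequence in advance and has unlimited computing power. The guarantee holds simultaneously on many regions and for many norms.

## 1 Introduction

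In online regression, a learner sees an input $x_t\in\mathcal X$, predicts $\hat y_t$ and pays a convex loss $\ell_t(\hat y_t)$. Inputs and losses may be chosen adversarially. After $T$ rounds, the regret against a function $f$ is

$$R_T(f)=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f(x_t)).$$

Liautaud, Gaillard and Wintenberger [1] attain the minimax regret over Besov balls on a cube in polynomial time. Their fast rates use the tree formed by the supports of the wavelets. No such tree is available for tensor-product wavelets, for a Sobolev norm on a general graph, or for neural networks. This raises the question of which function spaces admit an algorithm that is both optimal and efficient.

We show that it is enough for the norm to be written with $\ell^p$ sums and linear maps. No basis, locality or conditioning is required. Moreover, the resulting algorithm is near-optimal on each input sequence separately.

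**Online nonparametric regression.** Rakhlin and Sridharan [3] determine worst-case rates non-constructively. Chaining [4] gives an explicit algorithm, which is inefficient for general classes. Vovk [5] competes with Banach spaces, but at slow rates. Kernel forecasters [6, 7] are efficient and adapt to the inputs through the effective dimension, but they are tied to Hilbert norms. The wavelet method of [1] has since been extended to i.i.d. data with unbounded noise [2].

**Adaptation to the inputs.** The closest earlier result is the ZigZag algorithm of Foster, Rakhlin and Sridharan [8]. For UMD norms it bounds the regret by the *global* Rademacher complexity of the observed inputs, which is at least of order $\sqrt T$ if the class contains a nonzero constant. Fast rates need the *local* complexity [10]. MetaGrad [9] is local, but pays for the full dimension. To our knowledge, no efficient algorithm was known to attain the local complexity even for $\ell^p$ balls with $p\ne2$ and arbitrary features.

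| Paper | Comparators | Square-loss guarantee | Polynomial time |
|---|---|---|---|
| [3] | general | worst-case rate | no |
| [4] | finite sup-norm entropy | entropy bound | Hölder, $d=1$ |
| [6] | Hilbert | effective dimension of the inputs | yes |
| [8] | UMD | global complexity of the inputs | for some norms |
| [1] | Besov on a cube | worst-case rate | yes |
| **This work** | all mixed-norm spaces | optimal on every input sequence | yes |

*Table 1: Guarantees, up to logarithmic factors.*

**Origin of the tools.** Our prediction step is defensive forecasting [11] with a Gaussian potential as in [12]. Our decomposition step is a form of greedy load balancing, analyzed through its dual [13, 14, 15]. Lemma 2 uses the elliptical potential argument [16]. Reducing a convex class to a few linear statistics has precedents in batch estimation [17, 18]. The use of a comparator that is linear in the noise comes from the theory of $K$-convexity [19].

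**Context and notation.** Predictions lie in $[-1,1]$. Each $\ell_t$ has a minimizer in $[-1,1]$ and subgradients bounded by $G$ on that interval. The learner observes $g_t=-\ell_t'(\hat y_t)/G$, with $g_t=0$ at a minimizer. Thus

$$|g_t|\le1,\qquad g_t\le0\ \text{ if }\hat y_t=1,\qquad g_t\ge0\ \text{ if }\hat y_t=-1.\tag{1}$$

The square loss is $(y_t-\cdot)^2$ with $|y_t|\le1$ and $G=4$. We write $\mathbf f=(f(x_t))_{t\le T}$, $|\cdot|$ for the Euclidean norm and $p'$ for the exponent conjugate to $p$. Squares, roots, maxima and inequalities of vectors are taken coordinatewise.

## 2 Background and function representation

**Mixed norms.** The absolute value on $\mathbb R$ is a mixed norm of depth $0$. A mixed norm of depth $D\ge1$ on $\mathbb R^N$ has the form

$$\|\theta\|=\big\|\big(\|\theta_{I_j}\|_{(j)}\big)_j\big\|_p,\qquad 1\le p\le\infty,$$

where the sets $I_j$ partition the coordinates and each $\|\cdot\|_{(j)}$ is a mixed norm of depth at most $D-1$. The exponents may all differ. A mixed norm is monotone in the absolute values of the coordinates and lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Its dual $\|\cdot\|_*$ is obtained by conjugating every exponent.

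**Definition 1.** A *mixed-norm space* of size $N$ and depth $D$ is given by such a norm, a linear subspace $\mathcal V\subseteq\mathbb R^N$, and a feature map $\phi:\mathcal X\to[-U,U]^N$ with $U\ge1$. It is

$$\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\mathcal V\},\qquad \|f\|_{\mathcal F}=\min\{\|\theta\|:\theta\in\mathcal V,\ f=\langle\theta,\phi(\cdot)\rangle\}.$$

**Examples.**

- *Norms on coefficients* have $\mathcal V=\mathbb R^N$. Truncated Besov spaces of isotropic or mixed smoothness have depth 2. The variation norm of any finite dictionary has depth 1.
- *Norms on differences* have the form $\|\mathsf Df\|$ with $\mathsf D$ linear and injective. Take for $\mathcal V$ the range of $\mathsf D$, and read $\phi$ from a left inverse. This gives Sobolev, Hölder and total-variation norms of any order on a finite grid or graph, and Lipschitz norms on a finite metric space.
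- *Sums and intersections* of mixed-norm spaces are mixed-norm spaces, with one more level.

**Benchmarks.** For the realized inputs and independent uniform signs $\epsilon_t$, the local Rademacher complexity is

$$\mathfrak R(L,r)=\mathbb E\sup\{\langle\epsilon,\mathbf f\rangle:\ \|f\|_{\mathcal F}\le L,\ |\mathbf f|\le r\}.$$

For the square loss, define

$$\mathrm{Opt}(L)=\inf\ \sup_{y_1,\dots,y_T}\ \sup_{\|f\|_{\mathcal F}\le L}R_T(f),$$

where the infimum is over all algorithms that are told $L$ and $x_1,\dots,x_T$ in advance. Both quantities depend on the input sequence.

## 3 Parameter-free online decomposition of the features

### 3.1 Algorithm: decompose, then forecast

Set $\Lambda=\log(eNTU)$, $\delta=1/(NT)$ and $\phi_t=\phi(x_t)$. Let $h$ be the dual norm with each exponent $p'$ replaced by $\min(p',\Lambda)$. It is smooth on the open positive orthant. Since $N^{1/\Lambda}\le e$,

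$$\|u\|_*\le h(u)\le e^D\|u\|_*.\tag{2}$$

The first routine writes each feature vector as a combination of those seen so far, plus a remainder. The vector $\rho_t$ records the accumulated remainders. This routine does not use the losses.

> **Algorithm 1: Greedy decomposition with parameter $\gamma>0$.**
> Start from $\rho_0=(\delta,\dots,\delta)\in\mathbb R^N$. At round $t$, let $(a_t,w_t)\in\mathbb R^t\times\mathbb R^N$ minimize
> $$\frac{|a|^2}{2\gamma}+h\Big(\sqrt{\rho_{t-1}^2+w^2}\Big)\quad\text{subject to}\quad\phi_t-\sum_{s\le t}a_s\phi_s-w\in\mathcal V^\perp.\tag{3}$$
> Set $\rho_t=\sqrt{\rho_{t-1}^2+w_t^2}$.

The second routine keeps the feedback nearly uncorrelated with a list of *tests*. A test $e$ supplies an affine function $e_t$ of the prediction at each round. For every $\gamma$ in the grid $\{\exp(k):k\in\mathbb Z,\ |k|\le3\Lambda\}$, we run Algorithm 1 and use the $N+T+1$ tests

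$$e_t(y)=w_{t,i}\ \ (i\le N),\qquad e_t(y)=a_{t,s}\ \ (s\le T),\qquad e_t(y)=(1-a_{t,t})y-\sum_{s<t}a_{t,s}\hat y_s,\tag{4}$$

where $a_{t,s}=0$ for $s>t$. Let $F(S,v)=\delta v^{-1/2}\exp(S^2/(2v))$.

> **Algorithm 2: Forecaster.** Start from $S_e=0$ and $v_e=\delta^2$ for every test $e$. At round $t$:
> 1. Receive $x_t$, compute the tests (4), and define
> $$b_t(y)=\tfrac12\sum_e\Big[F\big(S_e+e_t(y),\,v_e+e_t(y)^2\big)-F\big(S_e-e_t(y),\,v_e+e_t(y)^2\big)\Big].$$
> 2. Predict $1$ if $b_t(1)\ge0$. Otherwise predict $-1$ if $b_t(-1)\le0$. Otherwise predict a zero of $b_t$ in $(-1,1)$.
> 3. Receive $g_t$. Add $g_te_t(\hat y_t)$ to $S_e$ and $e_t(\hat y_t)^2$ to $v_e$.

### 3.2 Regret analysis

**Theorem 1 (Local Rademacher bound).** *Let $\mathcal F$ be a mixed-norm space, and let $K=C\Lambda^{5/2}(9\Lambda^2)^D$ for a large enough absolute constant $C$. Algorithm 2 can be implemented in time polynomial in $N$, $T$, $D$ and $\log U$. For every sequence of inputs and losses, every $f$ with $\|f\|_{\mathcal F}\le L\le T$, and every $r\ge\max(1,|\mathbf f-\hat y|)$,*

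$$\sum_{t=1}^Tg_t\big(f(x_t)-\hat y_t\big)\le K\big(\mathfrak R(L,r)+r\big).$$

The algorithm knows neither $L$ nor the curvature of the losses. Running time counts real arithmetic operations and elementary functions, given the vectors $\phi_t$ and a basis of $\mathcal V$.

The proof is in Appendix A. The tests bound the regret by the cost of the decomposition. The optimality conditions of (3) then produce a comparator whose correlation with random signs is nearly as large as that cost. In this way each run yields a lower bound for its own inputs.

**Corollary 1 (Optimality on every input sequence).** *For the square loss, every input sequence and every $L\le T$,*

$$\sup_{\|f\|_{\mathcal F}\le L}R_T(f)\le9K^2\big(1+\mathrm{Opt}(L)\big).$$

*For general convex losses, the same supremum is at most $3GK\big(\mathfrak R(L,\infty)+\sqrt T\big)$.*

**Infinite-dimensional classes.** Suppose a class contains the ball of radius $L$ of $\mathcal F$, and lies within $1/T$ of it in sup norm. Then the square-loss bound holds for that class and its own value $\mathrm{Opt}$, with an additional term $5$. Appendix B proves this together with Corollary 1.

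**A power of $\log N$ is necessary.** Take the $N$ threshold functions with values $\pm1$ on $\{1,\dots,N\}$, the $\ell^1$ norm, and $T=\lfloor\log_2N\rfloor$. Binary search forces square-loss regret at least $T$. On known inputs only $T+1$ thresholds can differ, so exponentiated gradient gives $\mathrm{Opt}(1)=O(\sqrt{T\log T})$.

## 4 Adaptive learning and explicit rates

### 4.1 Inhomogeneous regularity

Adaptation only requires a longer list of tests. Consider $M$ regions $\mathcal X_j$, possibly overlapping, each with a mixed-norm space $\mathcal F_j$ whose parameters are at most $N,D,U$. Set $\Lambda=\log(eMNTU)$. Run the decompositions for $j$ on the rounds with $x_t\in\mathcal X_j$, and let their tests be zero on other rounds. Give all the tests to one copy of Algorithm 2.

**Theorem 2.** *The bounds of Theorem 1 and Corollary 1 hold for all $j$ simultaneously, with every quantity restricted to the rounds in $\mathcal X_j$. In particular, suppose the regions $(\mathcal X_j)_{j\in\mathcal P}$ partition $\mathcal X$ and $\|f_{|\mathcal X_j}\|_{\mathcal F_j}\le L_j\le T$. Then, for the square loss,*

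$$R_T(f)\le9K^2\sum_{j\in\mathcal P}\big(1+\mathrm{Opt}_j(L_j)\big).$$

**Fully local Besov regularity.** Adaptation to triplets $(s,p,q)$ that vary between regions is left open in [1]. Fix $d,S,\varepsilon$ and consider $d/p+\varepsilon\le s\le S$. List the dyadic cubes of depth $O(\log T)$. On each, list the Besov spaces truncated at level $O(\log T)$, with $(s,1/p,1/q)$ on a grid of mesh $1/\log T$.

This list has polynomial size. Rounding to the grid changes a truncated norm by a constant factor, which is harmless because $\mathfrak R(cL,r)\le c\,\mathfrak R(L,r)$ for $c\ge1$. Theorem 2 therefore adapts to the partition and to all the local triplets, and is near-optimal for the inputs in each cube.

### 4.2 Rates beyond isotropic smoothness

Here $\mathcal X=[0,1]^d$ with $d$ fixed, the loss is the square loss, and $1\le L\le T$. The sign $\lesssim$ hides constants and powers of $\log T$. Proofs are in Appendix C.

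Let $(\psi_{\mathbf j,k})$, $\mathbf j\in\mathbb N^d$, be compactly supported tensor-product wavelets normalized in sup norm, and write $|\mathbf j|=j_1+\dots+j_d$. Level $\mathbf j$ has $O(2^{|\mathbf j|})$ functions, of which $O(1)$ are nonzero at any point. The Besov norm of dominating mixed smoothness of $f=\sum\beta_{\mathbf j,k}\psi_{\mathbf j,k}$ is

$$\big\|\big(2^{|\mathbf j|(s-1/p)}\|\beta_{\mathbf j}\|_p\big)_{\mathbf j}\big\|_q.$$

**Corollary 2 (Mixed smoothness).** *Let $1\le p,q\le\infty$ and $s>1/p$. In time polynomial in $T$, Algorithm 2 achieves, for every $f$ of norm at most $L$,*

$$R_T(f)\lesssim\begin{cases}(L^2T)^{1/(2s+1)}&\text{if }s\ge1/2,\\ LT^{1-s}&\text{if }s<1/2.\end{cases}$$

These are the minimax exponents of dimension one.

**Corollary 3 (Shallow ReLU networks).** *Write $\tilde x=(x,1)$. In time polynomial in $T$, Algorithm 2 achieves*

$$R_T(f)\lesssim(L^2T)^{d/(2d+3)}$$

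*for every network $f(x)=\sum_kc_k\langle v_k,\tilde x\rangle_+$, of any width, with $|v_k|=1$ and $\sum_k|c_k|\le L$.*

This matches the near-minimax rate for i.i.d. data [20], on arbitrary sequences.

## Conclusion and perspectives

For function spaces described by boundedly nested $\ell^p$ norms and linear maps, ignorance of future inputs and a polynomial time budget together cost only logarithmic factors.

The result has limits. The logarithmic factors are large, and their exponent grows with the depth. Each round solves convex programs, and discretized spaces generally have polynomial size only in fixed dimension. Our fast rates use strong convexity in the prediction, so they do not cover every exp-concave loss treated in [1]. We do not know whether the theorem extends to all unconditional norms, or to all classes described by small linear programs.

# Appendix

## A Proof of Theorem 1

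Fix a realized sequence and a grid value $\gamma$. Let $X$, $W$ and $A$ be the matrices with rows $\phi_t$, $w_t$ and $a_t$. The matrix $A$ is $T\times T$ and lower triangular. In this section $C$ denotes absolute constants. Steps 1 to 6 assume exact computations, and Step 7 removes this assumption.

The objective in (3) is smooth, convex and coercive, so a minimizer exists. Comparing it with the feasible point $(0,\phi_t)$ gives

$$\frac{|a_t|^2}{2\gamma}+h(\rho_t)\le h(\rho_{t-1})+NU.$$

Sum over $t$, and use $h(\rho_0)\le1/T$ and $\gamma\le e^{3\Lambda}$. This gives the crude bounds

$$\rho_T\le e^{2\Lambda}\rho_0,\qquad\|A\|_F\le e^{3\Lambda}.\tag{5}$$

**Step 1: Bounding the regret by the cost of the decomposition.** For $\lambda\sim\mathcal N(0,\delta^{-2})$,

$$F(S,v)=\mathbb E\exp\big(\lambda S-\lambda^2(v-\delta^2)/2\big).$$

Since $\cosh z\le e^{z^2/2}$, the average of the two numbers $F(S\pm u,v+u^2)$ is at most $F(S,v)$. By convexity in $S$, for $|g|\le1$,

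$$F(S+gu,v+u^2)\le F(S,v)+\tfrac g2\big[F(S+u,v+u^2)-F(S-u,v+u^2)\big].$$

Thus $\sum_eF(S_e,v_e)$ increases at round $t$ by at most $g_tb_t(\hat y_t)$. This is nonpositive by (1) and the choice of $\hat y_t$. So each $F(S_e,v_e)$ is at most the number of tests. That number and, by (5), each $\sqrt{v_e}/\delta$ are at most $e^{C\Lambda}$. Hence

$$|S_e|\le z\sqrt{v_e}\quad\text{for every test, where }z=C\sqrt\Lambda.$$

For the three kinds of tests in (4), this gives

$$|(W^\top g)_i|\le z\rho_{T,i},\qquad|A^\top g|\le z(1+\|A\|_F),\qquad|\langle g,(I-A)\hat y\rangle|\le z\big(1+|(I-A)\hat y|\big).$$

Write $\mathbf f=X\theta$ with $\theta\in\mathcal V$ and $\|\theta\|\le L$. The constraint in (3) gives $\mathbf f=A\mathbf f+W\theta$. Therefore

$$\langle g,\mathbf f-\hat y\rangle=\langle W^\top g,\theta\rangle+\langle A^\top g,\mathbf f-\hat y\rangle-\langle g,(I-A)\hat y\rangle,$$

$$(I-A)\hat y=W\theta-(I-A)(\mathbf f-\hat y).$$

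By (2), $|W\theta|\le\sum_i|\theta_i|\rho_{T,i}\le Lh(\rho_T)$. As $r\ge\max(1,|\mathbf f-\hat y|)$, we obtain

$$\langle g,\mathbf f-\hat y\rangle\le z\big(2Lh(\rho_T)+2r\|A\|_F+3r\big).\tag{6}$$

**Step 2: Optimality conditions.** Let $\xi_t$ be the gradient of the objective of (3) with respect to $w$, at the minimizer:

$$\xi_{t,i}=\partial_ih(\rho_t)\,\frac{w_{t,i}}{\rho_{t,i}}.$$

Adding an element of $\mathcal V^\perp$ to $w$ preserves feasibility. So does adding $u$ to $a_s$ and $-u\phi_s$ to $w$. Hence

$$\xi_t\in\mathcal V,\qquad a_{t,s}=\gamma\langle\phi_s,\xi_t\rangle\quad(s\le t).\tag{7}$$

Pairing the constraint with $\xi_t$ gives $\langle\phi_t,\xi_t\rangle=|a_t|^2/\gamma+\langle w_t,\xi_t\rangle$. Also, $h$ is convex and monotone, and $\rho_{t,i}-\rho_{t-1,i}\le w_{t,i}^2/\rho_{t,i}$. Thus

$$h(\rho_t)-h(\rho_{t-1})\le\langle\nabla h(\rho_t),\rho_t-\rho_{t-1}\rangle\le\langle w_t,\xi_t\rangle.$$

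Let $\Xi$ be the matrix with columns $\xi_t$, and let $B=X\Xi$. Summing over $t$,

$$\frac{\|A\|_F^2}{\gamma}+h(\rho_T)-h(\rho_0)\le\operatorname{tr}B.\tag{8}$$

**Step 3: Bounding the rows of $\Xi$.** This step uses the nested structure of the norm. Write $h_*$ for the norm dual to $h$.

**Lemma 1.** *Let $h$ be a mixed norm of depth at most $D$ with all exponents in $[1,\Lambda]$. If $0<\rho_0\le\rho_1\le\dots\le\rho_T\le e^{2\Lambda}\rho_0$, then*

$$h_*\Big(\max_t\nabla h(\rho_t)\Big)\le(1+2\Lambda^2)^D.$$

*Proof.* We use induction on $D$, the case $D=0$ being clear. Let $\beta$ be the outer exponent and $h_j$ the inner norms, and set $u_{t,j}=h_j(\rho_{t,I_j})$. The vectors $u_t$ are nondecreasing, and $u_T\le e^{2\Lambda}u_0$. For $i\in I_j$,

$$\partial_ih(\rho_t)=\big(u_{t,j}/\|u_t\|_\beta\big)^{\beta-1}\,\partial_ih_j(\rho_{t,I_j}).$$

By induction it suffices to prove $\|c\|_{\beta'}\le1+2\Lambda^2$, where $c_j=\max_t(u_{t,j}/\|u_t\|_\beta)^{\beta-1}$. This is clear if $\beta=1$.

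Otherwise put $Z_t=\|u_t\|_\beta^\beta$. Since $Z_t$ and $u_{t,j}$ are nondecreasing,

$$c_j^{\beta'}=\max_t\frac{u_{t,j}^\beta}{Z_t}\le\frac{u_{0,j}^\beta}{Z_0}+\sum_{t=1}^T\frac{u_{t,j}^\beta-u_{t-1,j}^\beta}{Z_t}.$$

Summing over $j$ gives

$$\|c\|_{\beta'}^{\beta'}\le1+\sum_t\frac{Z_t-Z_{t-1}}{Z_t}\le1+\log\frac{Z_T}{Z_0}\le1+2\Lambda^2.\qquad\square$$

Let $\pi=\max_t\nabla h(\rho_t)$. By (2), (5) and Lemma 1,

$$\|\pi\|\le e^Dh_*(\pi)\le(9\Lambda^2)^D,\qquad\sum_t\xi_{t,i}^2\le\pi_i^2\sum_t\frac{\rho_{t,i}^2-\rho_{t-1,i}^2}{\rho_{t,i}^2}\le4\Lambda\pi_i^2.\tag{9}$$

**Step 4: From the trace to singular values.** Condition (7) controls only the upper triangle of $B$. The other entries pair $\xi_t$ with later inputs and may be large. The next lemma shows that they cost only a logarithm.

**Lemma 2.** *If a square matrix $Q$ has singular values $\sigma_j$, then*

$$\operatorname{tr}Q\le\frac12\sum_{s\le t}Q_{st}^2+\frac12\sum_j\log(1+\sigma_j^2)+\sum_j\min(1,\sigma_j).$$

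*Proof.* Let $q_t$ be the rows of $Q$. Set $\Sigma_t=I+\sum_{s\le t}q_sq_s^\top$ and $u_t=\Sigma_t^{-1}q_t$. Coordinate $t$ of the identity $q_t=\Sigma_tu_t$ reads

$$Q_{tt}=u_{t,t}+\sum_{s\le t}\langle q_s,u_t\rangle Q_{st}.\tag{10}$$

The coefficients in this sum satisfy

$$\sum_t\sum_{s\le t}\langle q_s,u_t\rangle^2\le\sum_tq_t^\top\Sigma_t^{-1}q_t=\sum_t\Big(1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\Big)\le\sum_j\log(1+\sigma_j^2).$$

The Sherman–Morrison formula gives $u_tu_t^\top\preceq\Sigma_{t-1}^{-1}-\Sigma_t^{-1}$, so

$$\sum_tu_tu_t^\top\preceq I-(I+Q^\top Q)^{-1}.$$

Hence the matrix with rows $u_t$ has singular values at most $\sigma_j/\sqrt{1+\sigma_j^2}\le\min(1,\sigma_j)$. Its trace $\sum_tu_{t,t}$ is at most their sum. Now sum (10) over $t$ and use $ab\le(a^2+b^2)/2$. $\square$

From now on, let $\sigma_j$ be the singular values of $B$, and put

$$\tau=\sum_j\min(\sigma_j,1/\gamma).$$

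Since $|\xi_{t,i}|\le1$, we have $\gamma\sigma_j\le\gamma NTU\le e^{4\Lambda}$. Hence $\log(1+\gamma^2\sigma_j^2)\le9\Lambda\min(1,\gamma\sigma_j)$.

Apply Lemma 2 to $Q=\gamma B$. By (7), $\sum_{s\le t}Q_{st}^2=\|A\|_F^2$. Combining with (8),

$$\frac{\|A\|_F^2}{2\gamma}+h(\rho_T)-h(\rho_0)\le6\Lambda\tau.\tag{11}$$

**Step 5: A comparator that fits random signs.** Let $\Gamma=6\Lambda(9\Lambda^2)^D$. We claim that

$$\mathfrak R(L,r)\ge\frac1{24}\min\Big(\frac{L\tau}{2\Gamma},\ r\sqrt{\frac{\gamma\tau}2}\Big).\tag{12}$$

Assume $\tau>0$, and take a singular value decomposition $B=P_1\operatorname{diag}(\sigma_j)P_2^\top$. Define

$$O=P_2\operatorname{diag}\Big(\frac1{\max(1,\gamma\sigma_j)}\Big)P_1^\top,\qquad\Pi=BO.$$

Then $\|O\|_{\rm op}\le1$, $0\preceq\Pi\preceq I/\gamma$ and $\operatorname{tr}\Pi=\tau$.

For random signs $\epsilon$, set $\vartheta=\Xi O\epsilon$ and $Y=\epsilon^\top\Pi\epsilon$. By (7), $\vartheta\in\mathcal V$. Since $X\vartheta=\Pi\epsilon$,

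$$\langle\epsilon,X\vartheta\rangle=Y,\qquad|X\vartheta|^2\le Y/\gamma.$$

We have $\mathbb EY=\tau$ and $\mathbb EY^2\le\tau^2+2\|\Pi\|_F^2\le3\tau^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\tau/2)\ge1/12$.

By (9), each $\vartheta_i$ is a Rademacher sum of variance at most $4\Lambda\pi_i^2$. Hoeffding's inequality gives

$$\mathbb P\big(\exists i:\ |\vartheta_i|>6\Lambda\pi_i\big)\le2Ne^{-9\Lambda/2}\le1/24.$$

So with probability at least $1/24$, both $Y\ge\tau/2$ and $\|\vartheta\|\le\Gamma$ hold. On this event, the vector $\min(L/\Gamma,\,r\sqrt{\gamma/Y})\,\vartheta$ is admissible in the supremum defining $\mathfrak R(L,r)$. Off this event, the supremum is nonnegative. This proves (12).

**Step 6: Choice of $\gamma$ and conclusion.** We may take $r=\max(1,|\mathbf f-\hat y|)$, so that $r\le\sqrt T(1+LNU)$. We may also assume $L\ge1/(NTU)$, because at that radius $\mathfrak R\le1\le r$.

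Let $\omega=\mathfrak R(L,r)+r$. Then $r\le\omega\le2r\sqrt T$, and $L\omega/r^2$ lies in $[e^{-2\Lambda},e^{2\Lambda}]$. Choose a grid value with

$$L\omega/r^2\le\gamma\le eL\omega/r^2.$$

By (12), either $L\tau\le48\Gamma\omega$ or $\sqrt{\omega L\tau/2}\le24\omega$. As $\Gamma\ge24$, both cases give $L\tau\le48\Gamma\omega$. Now (11) and $Lh(\rho_0)\le1$ yield

$$Lh(\rho_T)\le1+6\Lambda L\tau\le C\Lambda\Gamma\omega,\qquad r\|A\|_F\le\sqrt{12e\Lambda\omega L\tau}\le C\Lambda\Gamma\omega.$$

Substituting into (6) proves the inequality of Theorem 1.

**Step 7: Running time.** Let $\eta=1/(2NT^2)$. Given $\rho_{t-1}$, let $(a_t,w_t)$ be the exact minimizer of (3), and put $\bar\rho_t=(\rho_{t-1}^2+w_t^2)^{1/2}$. The implementation computes a feasible point $(\tilde a_t,\tilde w_t)$ within distance $\eta$ of the minimizer. It uses this point in the tests and sets $\rho_t=(\rho_{t-1}^2+\tilde w_t^2)^{1/2}+\eta$. Then

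$$\rho_{t-1}\le\bar\rho_t\le\rho_t\le\bar\rho_t+2\eta.$$

The bounds (5) still hold. Steps 2 to 5 apply to the exact minimizers, with gradients taken along the nondecreasing sequence $\bar\rho_t$. The bound on $h(\rho_T)$ increases by at most $2NT\eta=1/T$. Step 1 applies to the computed points, since

$$\delta^2+\sum_t\tilde w_{t,i}^2\le\rho_{T,i}^2,\qquad\|\tilde A\|_F\le\|A\|_F+1.$$

Only the constant $C$ changes.

Consider the set where the objective exceeds its value at $(0,\phi_t)$ by at most $1$. There, all variables are bounded by $e^{C\Lambda}$, and every $\partial_ih$ is at least $e^{-CD\Lambda^2}$. The Hessian in $w$ dominates the diagonal matrix with entries

$$\partial_ih\cdot\rho_{t-1,i}^2\,(\rho_{t-1,i}^2+w_i^2)^{-3/2}.$$

So the objective is $e^{-CD\Lambda^2}$-strongly convex on that set, and the ellipsoid method reaches distance $\eta$ in polynomial time.

Finally, a point with $|b_t|\le1/T$ can replace an exact zero. This adds at most $1$ in total to the potential of Step 1. Since $|S_e|\le z\sqrt{v_e}$ and $v_e\ge\delta^2$, the function $b_t$ is $e^{C\Lambda}$-Lipschitz. Hence $O(\Lambda)$ bisection steps suffice. $\square$

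## B Proofs of Corollary 1 and Theorem 2

**Square loss.** Let $r=\max(1,|\mathbf f-\hat y|)$. Here $g_t=(y_t-\hat y_t)/2$, so Theorem 1 gives

$$R_T(f)=4\langle g,\mathbf f-\hat y\rangle-|\mathbf f-\hat y|^2\le4K\mathfrak R(L,r)+4Kr-r^2+1.\tag{13}$$

Against independent uniform labels in $\{-1,1\}$, every algorithm has expected loss at least $T$, even if it knows the inputs. Hence, for $0<\lambda\le1$,

$$\mathrm{Opt}(L)\ge\mathbb E\sup_{\|f'\|_{\mathcal F}\le L}\big(2\langle\epsilon,\mathbf f'\rangle-|\mathbf f'|^2\big)\ge2\lambda\mathfrak R(L,r)-\lambda^2r^2.$$

Take $\lambda=1/(4K)$ and substitute into (13):

$$R_T(f)\le8K^2\mathrm{Opt}(L)+4Kr-r^2/2+1\le9K^2\big(1+\mathrm{Opt}(L)\big).$$

**Convex losses.** We have $R_T(f)\le G\langle g,\mathbf f-\hat y\rangle$ and $r\le|\mathbf f|+\sqrt T$. Khintchine's inequality gives $|\mathbf f|\le\sqrt3\,\mathfrak R(L,\infty)$. The claim follows from Theorem 1.

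**Infinite-dimensional classes.** If $R_T(f)>0$, then $|y-\mathbf f|\le2\sqrt T$. If also $\|f-f'\|_\infty\le1/T$, then $|y-\mathbf f'|^2\le|y-\mathbf f|^2+5$, so $R_T(f)\le R_T(f')+5$. Enlarging the class can only increase $\mathrm{Opt}$.

**Theorem 2.** There are still at most $e^{C\Lambda}$ tests, so Step 1 bounds all of them. The tests of region $j$ vanish outside its rounds. The rest of Appendix A uses $T$ only as an upper bound on the number of rounds, and $\Lambda$ only as an upper bound on $\log(eNTU)$. It therefore applies to each subsequence, as does the proof of Corollary 1. Summing over $j\in\mathcal P$ gives the last claim. $\square$

## C Proofs of Corollaries 2 and 3

**Lemma 3.** *Let $H\subseteq\mathbb R^T$ be a subspace, and let $\Delta_i$ be the distance from column $i$ of $X$ to $H$. For the square loss and $\|f\|_{\mathcal F}\le L\le T$,*

$$R_T(f)\le CK^2\big(1+\dim H+L\|\Delta\|_*\big).$$

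*Proof.* Let $P$ be the orthogonal projection onto $H$, and let $X_i$ be column $i$ of $X$. Then

$$\langle\epsilon,X\theta\rangle=\langle P\epsilon,X\theta\rangle+\sum_i\theta_i\langle\epsilon,(I-P)X_i\rangle.$$

The sub-Gaussian maximal inequality gives

$$\mathfrak R(L,r)\le r\sqrt{\dim H}+L\|\Delta\|_*\sqrt{2\log(2N)}.$$

Insert this into (13) and maximize over $r$. $\square$

The subspace $H$ may depend on all the inputs, since it appears only in the analysis.

**Proof of Corollary 2.** Use the features $2^{-|\mathbf j|(s-1/p)}\psi_{\mathbf j,k}$ with $|\mathbf j|\le J$. Since $s>1/p$ and $L\le T$, some $J=O(\log T)$ makes the truncation error at most $1/T$. There are $O(\log^dT)$ levels and polynomially many features.

Let $n_{\mathbf j,k}$ count the inputs at which $\psi_{\mathbf j,k}\ne0$, so that $\sum_kn_{\mathbf j,k}=O(T)$. Fix $m\in[1,T]$. Let $H$ be spanned by the columns with $2^{|\mathbf j|}\le m$ or $n_{\mathbf j,k}>T/m$. Then $\dim H\lesssim m$. Every other column satisfies

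$$\Delta_{\mathbf j,k}\lesssim2^{-|\mathbf j|(s-1/p)}\sqrt{n_{\mathbf j,k}}.$$

Consider a level with $2^{|\mathbf j|}>m$.

- If $p\le2$, interpolating between $\max_kn_{\mathbf j,k}\le T/m$ and $\sum_kn_{\mathbf j,k}=O(T)$ over the remaining columns gives
$$\|\Delta_{\mathbf j}\|_{p'}\lesssim m^{1/p-s}\sqrt T\,m^{1/2-1/p}=\sqrt T\,m^{1/2-s}.$$
- If $p>2$, only $O(\nu)$ counts are nonzero, where $\nu=\min(2^{|\mathbf j|},T)\in[m,T]$. Hölder's inequality gives
$$\|\Delta_{\mathbf j}\|_{p'}\lesssim\nu^{1/p-s}\sqrt T\,\nu^{1/2-1/p}=\sqrt T\,\nu^{1/2-s}.$$

Summing over levels and applying Lemma 3,

$$R_T(f)\lesssim m+L\sqrt T\max\big(m^{1/2-s},T^{1/2-s}\big).$$

If $s<1/2$, take $m=1$. Otherwise take $m=(L^2T)^{1/(2s+1)}$. If this exceeds $T$, the claim follows from $R_T(f)\le4T$. $\square$

**Proof of Corollary 3.** Use the $\ell^1$ norm and the neurons $\langle v,\tilde x\rangle_+$, with $v$ in a $c/T^2$-net of the unit sphere of $\mathbb R^{d+1}$. There are $T^{O(d)}$ features. For a small constant $c$, the approximation error is at most $1/T$.

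The choice of $H$ follows an idea of Matoušek [21]. Let $\mu$ be the average of the empirical law of the $\tilde x_t$ and the uniform law on the sphere. Measure the distance between unit vectors $v,v'$ by the $\mu$-mass of the set where $\mathbf 1\{\langle v,\cdot\rangle>0\}$ and $\mathbf 1\{\langle v',\cdot\rangle>0\}$ differ. Put $\alpha=(L^2T)^{-1/(2d+3)}$.

Suppose $n\ge2$ vectors are pairwise more than $\alpha$ apart. With positive probability, $k=\lceil2\alpha^{-1}\log n\rceil$ samples from $\mu$ separate all pairs. These samples define $k$ central hyperplanes, which produce $O(k^d)$ sign patterns. Hence $n\lesssim\alpha^{-d}$.

Take a maximal such family. Let $H$ be spanned by the evaluations of the functions $\langle u,\tilde x\rangle\mathbf 1\{\langle v',\tilde x\rangle>0\}$, with $u\in\mathbb R^{d+1}$ and $v'$ in the family. Then $\dim H\lesssim\alpha^{-d}$.

For each $v$, some $v'$ in the family makes an angle $O(\alpha)$ with $v$, and their half-spaces disagree on at most $2\alpha T$ inputs. At those inputs,

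$$|\langle v,\tilde x_t\rangle|\le|\langle v-v',\tilde x_t\rangle|=O(\alpha).$$

At all other inputs, the neuron equals $\langle v,\tilde x\rangle\mathbf 1\{\langle v',\tilde x\rangle>0\}$. So $\|\Delta\|_\infty\lesssim\alpha^{3/2}\sqrt T$, and Lemma 3 gives

$$R_T(f)\lesssim\alpha^{-d}+L\sqrt T\,\alpha^{3/2}=2\,(L^2T)^{d/(2d+3)}.\qquad\square$$
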